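# Physical measures and Pesin's identity in mixed networks of leaky and anti-leaky neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaos in spiking networks is usually quantified by following one trajectory and interpreting the sum of its positive Lyapunov exponents as entropy production. This presupposes that typical trajectories have well-defined statistics and that Pesin's identity holds. Here we prove both for inhibitory networks of leaky (LIF) and anti-leaky (XIF) integrate-and-fire neurons with instantaneous synapses, of any size, connectivity and coupling strength, under two conditions. The weights must avoid a set of Lebesgue measure zero. The trajectory must be hyperbolic: in its limiting statistics, the number of positive exponents is constant and the nontrivial exponents are bounded away from zero. Almost every such trajectory is described by one of at most countably many ergodic physical measures, whose entropy equals the sum of the positive exponents. We assume neither uniform hyperbolicity nor any geometric property of the discontinuities. For three classes of networks we show that all trajectories are hyperbolic, so that finitely many measures describe almost all initial states. In particular, at previously simulated neuron parameters and for almost all weights near the simulated value, one XIF neuron gives an all-to-all network of nine or more LIF neurons positive entropy from almost every initial state.

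## I. Introduction

Cortical neurons spike irregularly, and deterministic networks with strong inhibition reproduce this activity [1]. Whether it is chaotic depends on the neurons. Inhibitory networks of leaky integrate-and-fire (LIF) neurons are linearly stable [2,3], while networks of theta neurons show extensive chaos in simulations [4]. Manz, Goedeke and Memmesheimer [5] connected these cases by mixing LIF neurons with anti-leaky (XIF) neurons, whose potential accelerates towards threshold. They found numerically that each XIF neuron contributes about one positive Lyapunov exponent (LE), and concluded that a single one makes the network chaotic.

Such conclusions rest on two premises. The first is that firing rates, voltage distributions and LEs converge, to values shared by a set of initial states of positive volume. They are then described by a *physical measure* [6]. The second is Pesin's identity, which equates the entropy of this measure with the sum of its positive LEs. It underlies estimates of how fast spiking networks produce information [4,7]. For diffeomorphisms it characterizes the Sinai–Ruelle–Bowen measures [8].

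Neither premise is automatic. A network's state jumps by a finite amount when two spikes exchange order, and discontinuities can fragment sets of trajectories faster than instability stretches them. Even uniformly expanding maps of the plane can have singular statistics for this reason [9]. Existence theorems for piecewise hyperbolic maps therefore assume uniform hyperbolicity together with transversality, complexity or recurrence conditions on the discontinuities [10–12]. For expanding maps the complexity conditions hold generically when arbitrary perturbations are allowed [13], but a network has only finitely many parameters. In the nonuniformly expanding theory, slow recurrence to the singularities is a hypothesis [14]. For contracting dynamics, generic periodicity is known for certain networks [15] and for families of piecewise contractions [16,17]. We know of no corresponding result for chaotic spiking networks.

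In the present article we prove both premises for the model of ref. [5], for almost all weights and almost all hyperbolic trajectories. Only the limiting statistics of the trajectory have to be hyperbolic. The attractor may contain neutral orbits, and the dynamics need not be invertible.

The proof has two main ingredients. First, the model has a hidden symmetry. A certain one-parameter rescaling of the weights leaves all smooth branches of the dynamics unchanged and only shifts the discontinuities. Second, a hyperbolic trajectory that comes very close to a discontinuity reveals many digits of this parameter. If that happened often, the trajectory could be compressed below the limit set by phase space volume. Varying the discontinuities at fixed branches was used for interval contractions in ref. [16], and we borrow hyperbolic times from ref. [14].

Section II states the result. Sections III and IV treat the growth of perturbations and the approach to discontinuities. Section V constructs the physical measures, and Sec. VI gives networks in which all trajectories are hyperbolic. The longer estimates are in the appendices.

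## II. Mixed networks and their long-term statistics

### A. Model

We consider $N\ge2$ neurons on a fixed directed graph without self-connections. Between spikes,

$$\dot V_i=I_i-\gamma_iV_i. \tag{1}$$

The set $L$ of LIF neurons has $I_i>\gamma_i>0$. The set $X$ of the $N_X$ XIF neurons has $I_i>0>\gamma_i$. When $V_l$ reaches $1$, neuron $l$ spikes and is reset to $0$. Each postsynaptic neuron $i$ that accepts the spike jumps by $C_{il}<0$. LIF neurons accept all inputs, and XIF neurons accept them if $V_i\ge V_i^{\rm cut}$, where $V_i^{\rm cut}\le0$.

The weights are *admissible* if $I_i/\gamma_i<V_i^{\rm cut}+C_{il}$ for all synapses onto XIF neurons. These neurons start above $I_i/\gamma_i$. The graph and the neuron parameters are fixed throughout.

Without input, neuron $i$ needs the time

$$\tau_i(V)=\frac1{\gamma_i}\ln\frac{I_i-\gamma_iV}{I_i-\gamma_i}$$

to get from $V$ to threshold. We use the scheduled spike times $y_i=t+\tau_i(V_i(t))$ as coordinates. They are constant between spikes. The next neuron to spike is the one with the smallest $y_l$, and an XIF neuron accepts this spike if $y_i-y_l\le\tau_i(V_i^{\rm cut})$.

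The *symbol* of a spike consists of its sender $l$ and the set of accepting neurons. Given the symbol, $y_l'=y_l+\tau_l(0)$, the accepting neurons obey

$$e^{\gamma_iy_i'}=e^{\gamma_iy_i}-\frac{\gamma_iC_{il}}{I_i-\gamma_i}\,e^{\gamma_iy_l}, \tag{2}$$

and all other coordinates are unchanged. These maps are local diffeomorphisms that commute with adding multiples of $\mathbf 1=(1,\dots,1)$. We take states modulo $\mathbf 1$, with norm $|y|=\max_iy_i-\min_iy_i$. The maximum norm and its operator norm are written $\|\cdot\|$.

A *tie* occurs if, for some $i\ne l$, the difference $y_i-y_l$ equals $0$ or, for $i\in X$, equals $\tau_i(V_i^{\rm cut})$. Preimages of null sets are null, so almost no trajectory meets a tie.

Neuron $j$ spikes at most once per time $\tau_j(0)$. The leak and the cutoff therefore eventually bound all potentials from below, and there is an integer $B$ such that every trajectory eventually satisfies $|y|<B$. Let $\Omega$ be the compact space of sequences of states and symbols that obey the rules and keep $|y|\le B$, with ties resolved in any way. The shift $\sigma$ advances by one spike.

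### B. Main result

The *limit measures* of a trajectory are the weak limit points of its time averages on $\Omega$. They are invariant and form a compact set. The *basin* of a measure $\mu$ consists of the initial states whose only limit measure is $\mu$, and $\mu$ is *physical* if its basin has positive Lebesgue measure. On a basin, firing rates and voltage distributions converge, since they are ratios of time averages on $\Omega$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the LEs per spike, with $\lambda_0=\infty$ and $\lambda_{N+1}=-\infty$. Up to the factor of the population rate they are those of ref. [5], because $\delta y_i=-\delta V_i/\dot V_i$. The vector $\mathbf 1$ gives a trivial zero exponent.

A set of invariant measures is *hyperbolic with index $u$* if there is a $\chi>0$ such that

$$\lambda_u>\chi,\qquad\lambda_{u+2}<-\chi \tag{3}$$

almost everywhere for each of its members. For a single ergodic measure this just says that the trivial LE is the only zero one. A trajectory is *hyperbolic* if its set of limit measures is. This does not presuppose that its time averages converge.

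For negative weights $C$ on the edges and $c\in\mathbb R$, we put

$$C_{ij}(c)=C_{ij}\,e^{c\gamma_i(i-j)}. \tag{4}$$

**Theorem 1.** *For every $C$ there is a set $\mathcal E(C)\subset\mathbb R$ of Hausdorff dimension zero such that the following statements hold for the weights $C(c)$, whenever these are admissible and $c\notin\mathcal E(C)$. They also hold for Lebesgue-almost all admissible weights.*

*(a) Every hyperbolic ergodic measure gives probability zero to ties.*

*(b) There are at most countably many hyperbolic ergodic physical measures. Almost every initial state with a hyperbolic trajectory lies in the basin of one of them and has the same LEs as this measure.*

*(c) Each of these measures has Kolmogorov–Sinai entropy*

$$h(\mu)=\sum_{i=1}^N\max(\lambda_i,0). \tag{5}$$

*If its index is zero, it is carried by a periodic orbit.*

*(d) If all ergodic measures are hyperbolic with the same index, then there are finitely many of these physical measures, and their basins cover almost all initial states.*

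Every trajectory in the basin of a hyperbolic measure is hyperbolic. The condition on the trajectory in (b) is therefore also necessary.

### C. A symmetry that moves only the discontinuities

For the weights $C(c)$ we change coordinates to $z_i=y_i-ci$. Substituting Eq. (4) into Eq. (2) shows that $z$ obeys Eq. (2) with the original weights $C$. For each symbol, the map is thus independent of $c$.

The symbols are selected by the signs of expressions $y_i-y_l-\tau$ with constants $\tau$, and

$$y_i-y_l-\tau=(i-l)\,[c-g(z)],\qquad g(z)=\frac{z_l-z_i+\tau}{i-l}. \tag{6}$$

Every discontinuity is therefore a level set $g=c$ of a function $g$ that does not depend on $c$.

## III. Growth of dynamical perturbations

### A. Mixed boundary conditions

Let $x$ be a tangent vector, or the difference of two orbits with the same symbols. By Eq. (2) and the mean value theorem, a spike of neuron $l$ acts as

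$$x_i'=x_l+d_i(x_i-x_l). \tag{7}$$

Here $0<d_i<1$ for accepting LIF neurons, $d_i>1$ for accepting XIF neurons, and $d_i=1$ otherwise. LIF neurons thus average perturbations forward in time, and XIF neurons average them backward. It is therefore natural to prescribe $x_L$ at the beginning of a time interval and $x_X$ at its end. The resulting algebra is that of random walks on a strip [18].

**Lemma 1.** *Let $M$ be a product of steps (7).*

*(i) The relation $x'=Mx$ is equivalent to*

$$x_X=T_Xx_X'+R_Xx_L,\qquad x_L'=R_Lx_X'+T_Lx_L. \tag{8}$$

*The four blocks form a stochastic matrix, $T_X$ and $T_L$ have positive diagonals, $T_X=(M_{XX})^{-1}$, and $\omega(M):=\det T_X>0$. At intermediate steps, all entries of $x$ are convex combinations of those of $x_X'$ and $x_L$.*

*(ii) If $M=M^{(2)}M^{(1)}$, then*

$$T_X=T_X^{(1)}\big(1-R_X^{(2)}R_L^{(1)}\big)^{-1}T_X^{(2)}. \tag{9}$$

*(iii) Up to factors depending only on $N$, the $N_X$ largest singular values $s_i(M)$ are those of $T_X^{-1}$, the others are those of $T_L$, and $\prod_i\max(1,s_i(M))$ equals $1/\omega(M)$.*

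The proof is in App. A. Empty blocks are omitted, and $\omega=1$ if $X$ is empty.

By (iii), the sum of the positive LEs is the decay rate of $\omega$. Moreover $\lambda_{N_X}\ge0\ge\lambda_{N_X+1}$, so the index is $N_X-1$ or $N_X$. Inverting $M$ exchanges $L$ with $X$ and exchanges these two cases. We write the following definitions for $u=N_X-1$. For $u=N_X$ they are applied to $M^{-1}$, with the populations exchanged.

Let $\kappa(M)=1-\|R_X\|$ be the smallest row sum of $T_X$. For a stochastic matrix $Q$ with rows in $L$ and columns in $X$, put

$$Z_Q=(1-R_XQ)^{-1}T_X,\qquad W_Q=T_L(1-QR_X)^{-1},\qquad Q'=R_L+T_LQZ_Q.$$

The matrices $Z_Q$ and $Q'$ are stochastic. With $p=x_L-Qx_X$ and $p'=x_L'-Q'x_X'$, Eq. (8) becomes triangular:

$$p'=W_Qp,\qquad x_X=Z_Qx_X'+(1-R_XQ)^{-1}R_Xp. \tag{10}$$

We define $\vartheta(M)=\max_Q\max(\|W_Q\|,|Z_Q|)$, where $|Z_Q|\le1$ is the operator seminorm for $|\cdot|$. By Eq. (10), $\vartheta$ is submultiplicative. By Eq. (9), $\kappa$ is supermultiplicative.

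### B. Blocks of spikes

Fix a block length $D$ and a resolution $\delta$, which is a small power of $1/2$. The hyperplanes $y_i-y_l\in\delta\mathbb Z$ cut $\{|y|\le B\}$ into finitely many cells of diameter at most $\delta$. A *letter* $b$ is a cell together with a string of $D$ symbols that can occur from some point of the closed cell. Each orbit in $\Omega$ yields a sequence of letters, with a fixed rule on cell boundaries. From now on, time counts blocks.

To each letter we attach the composed map $F_b$ and an open ball $U_b$ in $z$-space. The ball has a rational center and radius $3\delta$, and contains the $\delta$-neighborhood of the cell. For small $\delta$, the maps $F_b$ are smooth on the $U_b$, with bounds independent of $\delta$.

An orbit *follows* the word $b_0\dots b_{n-1}$ if $z(j)\in U_{b_j}$ and $z(j+1)=F_{b_j}z(j)$ for $0\le j<n$. It need not obey the firing rules. Once the balls are given, this notion does not involve $c$.

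The *test functions* of a letter are the functions $g$ of Eq. (6), evaluated before each of its $D$ spikes. Here $\tau$ ranges over the values $\tau_i(V_i^{\rm cut})$ and over $\delta\mathbb Z\cap[-B,B]$. The signs of the $g-c$ determine whether a state really produces this letter. The *gap* $\Delta_j$ of an orbit is the smallest $|g-c|$ in block $j$.

For a rational $\chi>0$, we set $\Gamma=\chi D/4$ and

$$\psi(b)=\sup\big[(\ln\vartheta(M)+4\Gamma)_+-N\ln\kappa(M)\big]. \tag{11}$$

The supremum runs over the Jacobians of $F_b$ on $U_b$ and the matrices that propagate differences of two points of $U_b$. Thus $\vartheta\le e^{\psi-4\Gamma}$ and $\kappa^{-N}\le e^\psi$. A word is *calm* if the mean of $\psi$ over its letters is at most $\Gamma$.

Below, $K$ denotes constants that may depend on the network, the alphabet and the code introduced in Sec. IV. Constants $K_D$ do not depend on $\delta$, and constants $K_N$ depend only on $N$.

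**Lemma 2.** *Let $\mathcal V$ be a compact hyperbolic set of measures or, in case (d), the set of all invariant measures. There is a rational $\chi>0$ with the following property. For every $\varepsilon>0$, all large $D$ and then all small $\delta$, the upper time average of $\psi$ is at most $\varepsilon\Gamma$ along every orbit whose limit measures lie in $\mathcal V$.*

**Lemma 3.** *Let $x(j)$ be the difference of two orbits that follow a word $w$ of length $n$.*

*(i) If $n=2r+1$ and $w$ is calm, then $|x(r)|\le Ke^{-2\Gamma r}$.*

*(ii) If all prefixes and suffixes of $w$ are calm, then*

$$|x(j)|\le K\big(e^{-3\Gamma j}|x(0)|+e^{-3\Gamma(n-j)}|x(n)|\big),$$

*and the Jacobian along each of the orbits has $\kappa\ge1/K$.*

*(iii) The values of $\ln\omega$ for the two Jacobians differ by at most $K_D\sum_{j<n}|x(j)|$.*

Both lemmas are proved in App. B.

## IV. Approach to the discontinuities

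### A. The exceptional weights

A *scheme* consists of a finite list of letters with their symbol strings, rational balls and test functions, a rational $\Gamma>0$, and a *code* $P$. The code is a Markov measure of finite order on letter sequences, with uniform initial distribution and positive rational transition probabilities. There are countably many schemes, and none of them involves $c$.

A word of length $2r+1$ *pins* $c$ if two conditions hold. Some orbit follows it, and one test function of its middle letter satisfies $|g-c|\le e^{-\Gamma r}$ on all orbits that follow it. We call $r$ its radius. Let $\pi_r(c)$ be the total $P$-probability of these words.

Choose one orbit for each word of radius $r$ that is followed at all, and place the mass $P(w)$ at each of its middle test values. This gives a measure on $\mathbb R$ of total mass at most $K$. Its mass within distance $e^{-\Gamma r}$ of $c$ is at least $\pi_r(c)$.

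For $\alpha>0$, the set where $\pi_r>e^{-\alpha\Gamma r}$ is therefore covered by $O(e^{\alpha\Gamma r})$ intervals of length $O(e^{-\Gamma r})$. The points that lie in infinitely many of these sets form a set of Hausdorff dimension at most $\alpha$. We define $\mathcal E(C)$ by taking the union over all schemes and then the intersection over all rational $\alpha\in(0,1)$. It has dimension zero.

In $(C,c)$, the first condition for pinning is open and the second is closed. Hence $\{(C,c):c\in\mathcal E(C)\}$ is a Borel set. By Fubini's theorem, there is a $c$ such that $c\notin\mathcal E(C)$ for almost all $C$. Since $C\mapsto C(c)$ is a linear bijection, the assertion of Theorem 1 about almost all weights follows from the one about $\mathcal E(C)$.

From now on we fix $c\notin\mathcal E(C)$. There is then an $\alpha\in(0,1)$ such that, for every scheme,

$$\pi_r(c)\le e^{-\alpha\Gamma r}\quad\text{for all large } r. \tag{12}$$

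We put $\varepsilon_0=\alpha/2000$.

### B. Compression and regular times

The next lemma shows that an efficiently coded sequence cannot pin $c$ often. It uses a covering and counting technique from information theory [19]. We write $\xi^n$ for the first $n$ letters of a sequence $\xi$, and identify words with cylinder sets.

**Lemma 4.** *For each scheme there is an $r_0$ with the following property. Let $\nu$ be a probability measure on letter sequences. For $\nu$-almost every $\xi$ that satisfies*

$$\nu(\xi^n)\le e^{\varepsilon_0\Gamma n}P(\xi^n)\quad\text{for all large }n, \tag{13}$$

*the pinning subwords of $\xi^n$ with radius at least $r_0$ cover fewer than $n/100$ positions, for all large $n$.*

*Proof.* Any finite family of intervals has a disjoint subfamily that covers at least half of its union. If the subwords cover $n/100$ positions, there are therefore disjoint ones whose radii sum to at least $n/600$.

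Given any preceding letters, the $P$-probability of a pinning word of radius $r$ is at most $K\pi_r(c)$. We sum over all positions and radii and use Eq. (12). The $P$-probability of the event is at most

$$e^{-\alpha\Gamma n/1200}\Big(1+K\sum_{r\ge r_0}e^{-\alpha\Gamma r/2}\Big)^n\le e^{-\alpha\Gamma n/1500}$$

if $r_0$ is large. The words in this event that satisfy the inequality in (13) thus have exponentially small $\nu$-measure. The Borel–Cantelli lemma concludes the proof. ∎

By Lemma 3(i), we can enlarge $r_0$ so that a calm subword of radius $r\ge r_0$ centered at $j$ pins $c$ whenever $\Delta_j\le e^{-\Gamma r}/2$. We put $\eta=e^{-\Gamma r_0}/2$.

**Lemma 5.** *Suppose that an orbit follows $\xi$, that the conclusion of Lemma 4 holds, and that the upper time average of $\psi$ is at most $\Gamma/100$. Then $\Delta_j>0$ for all large $j$. Furthermore, there is a set of "regular" times of lower density at least $1/2$ with the following property. For regular $k<k'$, all prefixes and suffixes of $\xi_k\dots\xi_{k'-1}$ are calm, and*

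$$\Delta_j\ge\eta\,e^{-\Gamma\min(j-k,\,k'-j)},\qquad k\le j<k'. \tag{14}$$

*Proof.* Call an interval *exceptional* if its word is not calm, or if it pins $c$ and has radius at least $r_0$. For large $n$, the non-calm intervals in $[0,n)$ cover at most $2\Gamma^{-1}\sum_{j<n}\psi(\xi_j)\le0.03n$ positions. All exceptional intervals in $[0,n)$ therefore cover at most $n/25$ positions.

In particular, an exceptional interval that ends at a large time $n$ has length at most $n/25$. So for large $n$, those that meet $[0,n]$ lie in $[0,2n)$ and cover at most $2n/25$ positions. We call a sufficiently large $k$ regular if neither $k$ nor $k-1$ lies in an exceptional interval. These times have lower density at least $21/25$, and the claim about calm words holds.

For large $j$ the interval $[0,2j]$ is not exceptional, so $\Delta_j>e^{-\Gamma j}/2$. Now let $k$ be regular, $j$ large and $r=\max(|j-k|,r_0)$. If $r\le j$, the interval $[j-r,j+r]$ contains $k$. It is then not exceptional, and $\Delta_j>e^{-\Gamma r}/2$. If $r>j$, the same bound follows from the previous one. Thus $\Delta_j\ge\eta e^{-\Gamma|j-k|}$, and applying this to $k$ and $k'$ gives Eq. (14). ∎

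*Proof of Theorem 1(a).* Let $\mu$ be hyperbolic and ergodic. Apply Lemma 2 to $\{\mu\}$ with $\varepsilon=1/100$. Under $\sigma^D$, the measure has finitely many ergodic components. Let $\nu$ be the letter process of one of them.

Markov approximations of high order, perturbed to positive rational transition probabilities, have cross entropy arbitrarily close to the entropy of $\nu$. By the theorems of Birkhoff and Shannon–McMillan–Breiman, one such code satisfies (13) almost surely. Lemma 5 then gives $\Delta_j>0$ for all large $j$. By invariance, $\Delta_0>0$ almost surely. ∎

Since $\delta$ can be arbitrarily small and the grids are nested, cell boundaries have probability zero as well. By ergodic decomposition, both statements extend to all hyperbolic invariant measures.

## V. Physical measures and entropy production

### A. Volumes of words

Let $m$ be the law of the letter sequence when the initial state is uniform on $\{|y|\le B\}$. Blocks that start outside this set receive an extra letter, which no orbit follows.

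**Lemma 6.** *Let $\mathcal V$ be as in Lemma 2. There is a scheme such that every tie-free trajectory in $\Omega$ with limit measures in $\mathcal V$ satisfies (13) for $\nu=m$, and has an upper time average of $\psi$ of at most $\Gamma/100$.*

Call a word of length $n$ *good* if all its prefixes and suffixes are calm and it is produced by a true trajectory that satisfies Eq. (14) with $k=0$ and $k'=n$. By Lemma 3, $\omega$ varies by at most a bounded factor among the orbits that follow a good word $w$. We write $\omega(w)$ for any of these values.

**Lemma 7.** *For good words $v$ and $w$,*

$$K^{-1}\omega(w)\le m(w)\le K\omega(w),\qquad m(vw)\le K\,m(v)\,m(w). \tag{15}$$

Both lemmas are proved in App. C.

### B. Convergence of time averages

We now write $\sigma$ also for the shift on letter sequences. Let $G_k$ be the set of sequences whose prefix of length $k$ is good. Let $Y$ be the set of sequences with infinitely many good prefixes. Let $Y_1$ consist of the $\xi$ for which

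$$\{k:\xi\in G_k\cap\sigma^{-k}Y\}$$

has lower density at least $1/2$.

Apply Lemma 6 to the set of limit measures of a hyperbolic trajectory. There are only countably many schemes, so Lemmas 4 and 5 apply to almost every such trajectory. From a regular time on, its letter sequence lies in $Y_1$.

As preimages of null sets are null, it suffices to fix a scheme and consider the set $H$ of initial states with the following properties. Their trajectories lie in $\Omega$ and are hyperbolic, their letter sequences lie in $Y_1$, and the upper time average of $\psi$ is at most $\Gamma/100$. In case (d), one scheme serves all trajectories.

For every word $v$, every $k$ at least its length, and every Borel set $A$,

$$m\big(v\cap G_k\cap\sigma^{-k}(A\cap Y)\big)\le K\,m(v)\,m(A). \tag{16}$$

Indeed, if $A$ is open, then $A\cap Y$ is covered by disjoint good cylinders contained in $A$. We sum Eq. (15) over these and over the good extensions of $v$ of length $k$. Outer regularity gives the general case.

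**Finitely many components.** Let $A=\sigma^{-1}A$ and $m(A\cap Y_1)>0$. Averaging Eq. (16) over $k$ and using Fatou's lemma gives

$$\tfrac12\,m(v\cap A\cap Y_1)\le K\,m(v)\,m(A).$$

By martingale convergence, there is a word $v$ with $m(v)>0$ in which $A\cap Y_1$ has relative measure at least $1/2$. Hence $m(A)\ge1/(4K)$. Up to a null set, $Y_1$ therefore splits into finitely many parts $E$ of positive measure, in each of which every invariant set has zero or full measure.

**An invariant measure for each component.** We use the method of Straube [20]. Let $\operatorname{Lim}$ denote the limit of Cesàro means in $k$ along a fixed free ultrafilter, and set

$$\bar m(A)=\operatorname{Lim}m(E\cap\sigma^{-k}A),\qquad \nu'(A)=\operatorname{Lim}m\big(E\cap G_k\cap\sigma^{-k}(A\cap Y)\big).$$

The set function $\bar m$ is finitely additive and invariant, and $\nu'\le\bar m$. By Eq. (16), $\nu'\le Km$, so $\nu'$ is countably additive. It is carried by $Y$, and its mass is at least $m(E)/2$.

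There is a largest countably additive measure $\nu$ below $\bar m$ [21], and $\nu\ge\nu'$. The measure $\sigma_*\nu$ also lies below $\bar m$ and has the same mass, so it equals $\nu$.

For invariant $A$ we have $\bar m(A)=m(E\cap A)$. Thus $\nu$ is ergodic, and every invariant set of full $\nu$-measure contains almost all of $E$. We normalize $\nu$. By Birkhoff's theorem, almost every sequence in $E$ is generic for $\nu$.

**Return to phase space.** Components $E$ that receive only a null subset of $H$ can be ignored. For the others, take a state in $H$ whose letter sequence is generic for $\nu$. Let $\hat\mu$ be a limit of its time averages under $\sigma^D$. Then $\mu=D^{-1}\sum_{k<D}\sigma^k_*\hat\mu$ is one of its limit measures, and is hyperbolic.

By Sec. IV B, ties and cell boundaries are $\hat\mu$-null. The letter map is therefore continuous $\hat\mu$-almost everywhere and sends $\hat\mu$ to $\nu$.

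Since $\int\psi\,d\nu\le\Gamma/100$, almost every two-sided letter sequence has calm subwords on $[-r,r]$ for all large $r$. By Lemma 3(i), at most one two-sided orbit follows it. The natural extension of $\hat\mu$ is thus determined by that of $\nu$ and isomorphic to it.

It follows that the time averages converge, that $\mu$ depends only on $E$, and that $\mu$ is ergodic with $h(\mu)=h(\nu)/D$. Its basin contains almost all states in $H$ with letter sequence in $E$, so $\mu$ is physical.

**Lyapunov exponents.** Almost every $\xi\in E$ has a shift that is the letter sequence of an Oseledets-regular orbit with the LEs of $\mu$. This holds because the property defines an invariant set of full $\nu$-measure. By Lemma 3(i), our trajectory approaches that orbit exponentially fast. Exponentially decaying perturbations of a regular sequence of matrices, all bounded with bounded inverses, do not change its exponents [22, Theorem 4.1]. The trajectory therefore has the LEs of $\mu$.

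The basin of any hyperbolic ergodic physical measure has positive volume and consists of hyperbolic trajectories. Such a measure is thus one of those just constructed. This proves (b) and (d).

### C. Entropy production

The nonzero measure $\nu'$ is absolutely continuous with respect to both $\nu$ and $m$. For $\nu'$-almost every $\xi$, the ratios $\nu'(\xi^n)/\nu(\xi^n)$ and $\nu'(\xi^n)/m(\xi^n)$ therefore have finite positive limits.

Such a $\xi$ has infinitely many good prefixes and is the letter sequence of a $\hat\mu$-typical orbit. Along the good prefixes, the Shannon–McMillan–Breiman theorem, Eq. (15) and Lemma 1(iii) give

$$h(\nu)=-\lim\frac{\ln m(\xi^n)}n=-\lim\frac{\ln\omega(\xi^n)}n=D\sum_i\max(\lambda_i,0).$$

This is Eq. (5).

If $u=0$, then either $N_X=0$ and $\omega=1$, or $N_X=1$ and $\omega=\kappa$. In both cases good words have $m(w)\ge1/K$. So $Y$ is finite, $\nu$ has an atom, and $\mu$ is carried by a periodic orbit. This completes the proof of Theorem 1.

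## VI. Networks in which all trajectories are hyperbolic

Given an ergodic measure, call a synapse *active* if its spikes are accepted with positive frequency. A *root* is a neuron from which all others can be reached along active synapses.

**Lemma 8.** *If some root lies in $X$, then $\lambda_{N_X-1}>0$. If in addition all roots lie in $X$, then $\lambda_{N_X+1}<0$. Likewise, a root in $L$ gives $\lambda_{N_X+2}<0$, and if in addition all roots lie in $L$, then $\lambda_{N_X}>0$.*

The proof is in App. D.

**Theorem 2.** *In each of the following classes, for almost all admissible weights, finitely many ergodic physical measures describe almost every initial state. Each has exactly $u$ positive LEs and satisfies Eq. (5).*

*(i) Clock-driven networks. An LIF neuron without inputs projects to all other neurons, and the synapses among XIF neurons contain no directed cycle. The other connections and all coupling strengths are arbitrary. Here $u=N_X$.*

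*(ii) Moderate inhibition. Some neuron reaches all others in the graph, and all such neurons have the same type. Furthermore, $\sum_j|C_{ij}|/\tau_j(0)<v_i$, where $v_i=I_i-\gamma_i$ on $L$ and $v_i=I_i-2\gamma_iV_i^{\rm cut}$ on $X$. On $X$ also $\sum_j|C_{ij}|<|V_i^{\rm cut}|$. Here $u=N_X$ if the type is LIF, and $u=N_X-1$ otherwise.*

*(iii) A single XIF neuron. It is coupled all-to-all with at least nine LIF neurons. The parameters are those of ref. [5]: $(\gamma,I)=(169,338)\,\mathrm s^{-1}$ on $L$, $(\gamma,I)=(-100,200)\,\mathrm s^{-1}$ on $X$, and $V^{\rm cut}=0$. All weights are sufficiently close to $-0.2$. Here $u=1$, so the entropy is positive. Without the XIF neuron, the physical measures are periodic orbits.*

*Proof.* By Theorem 1(d), it suffices to show that every ergodic measure is hyperbolic with index $u$.

(i) The clock's synapses onto $L$ are active. Every XIF neuron has some active input, because otherwise it would rise above its cutoff and accept the next clock spike. Following active inputs backward from $X$ leads to $L$, since there is no cycle. The clock is thus the only root, and Lemma 8 applies.

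(ii) In a stationary state $\dot V_i\ge v_i$. During a time $s$ without reset, $V_i$ therefore rises by at least

$$\Big(v_i-\sum_j|C_{ij}|/\tau_j(0)\Big)s-\sum_j|C_{ij}|.$$

So all neurons keep spiking, and no XIF neuron reaches its cutoff after a reset. All synapses are active, and Lemma 8 applies.

(iii) We take all weights equal to $-0.2$; the margins below are strict and persist for nearby weights. Let $\rho_X$ be the XIF rate and $\rho_L$ the summed LIF rate, in $\mathrm s^{-1}$.

After any spike, all LIF potentials are at most $0.8$. The next LIF spike therefore comes at least $\ln(1.2)/169>1.07$ ms later. The XIF neuron recovers from $-0.2$ to $0$ within $\ln(10/9)/100<1.06$ ms. It thus accepts every LIF spike, with $d\ge15/14$.

Let $\Lambda$ be the sum of its $\ln d$ per second. The quantity $\ln\dot V_X$ grows at rate $100$, drops by $\ln d$ at inputs and drops by $\ln1.5$ at resets. Hence

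$$\Lambda=100-\rho_X\ln1.5,\qquad\Lambda\ge\rho_L\ln(15/14).$$

Suppose that $\Lambda\le\rho_X\ln1.2$. Then $\Lambda<31.03$, $\rho_L<450$ and $\rho_X+\rho_L<620$. The least active LIF neuron has rate at most $\rho_L/9$. Its drive is at least $169$ and must be balanced by resets and inputs. This gives

$$169\le0.2(\rho_X+\rho_L)+0.8\rho_L/9<164,$$

a contradiction. So $\Lambda>\rho_X\ln1.2$.

By Eq. (7), a positive value of $x_X-\max_Lx_i$ is multiplied by at least $d$ at each LIF spike, and by at least $1/1.2$ at each XIF spike. Hence $\lambda_1>0$. Since $\Lambda>0$, some LIF neuron spikes at a positive rate and is a root. Lemma 8 gives $\lambda_3<0$.

Without the XIF neuron, every neuron with a positive rate is a root, and the index is zero. ∎

For pure XIF networks in class (ii), no LE is negative. Equation (5) and the sum rule for the LEs derived in ref. [5] then give the entropy per unit time in terms of the firing rates $\rho_i$. It equals $\sum_i|\gamma_i|\,[1-\rho_i\tau_i(0)]$.

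## VII. Discussion

For almost all weights, the discontinuities caused by spiking do not obstruct the ergodic description of mixed networks. Almost every hyperbolic trajectory has convergent statistics. These are either those of a periodic orbit, or those of a chaotic state that produces entropy at exactly the rate given by its positive LEs. Slow approach to the discontinuities, which is usually assumed, follows here from the symmetry (4) and a counting argument.

Several questions remain open. We have not proved hyperbolicity for the random networks simulated in ref. [5], although their computed spectra suggest it. The theorem does not decide any prescribed weight matrix, such as one with exactly equal entries. We also do not establish uniqueness of the physical measure, rates of mixing, or absolute continuity along unstable manifolds.

The symmetry uses the linearity of Eq. (1), and Lemma 1 uses that each neuron is purely concave or purely convex. An extension to theta neurons [4] would have to replace both.

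## Appendices

### A. Mixed boundary conditions

*Proof of Lemma 1.* In a single step, $x_l'=x_l$ is one of the prescribed values, whatever the type of $l$. Equation (7) reads

$$x_i'=d_ix_i+(1-d_i)x_l\quad(i\in L),\qquad x_i=d_i^{-1}x_i'+(1-d_i^{-1})x_l\quad(i\in X).$$

This has the form (8), with $\det T_X=\prod_{i\in X}d_i^{-1}$.

For a product of two factors, the intermediate vector $x^*$ solves

$$x_X^*=T_X^{(2)}x_X'+R_X^{(2)}x_L^*,\qquad x_L^*=R_L^{(1)}x_X^*+T_L^{(1)}x_L.$$

Since $T_X^{(2)}$ has a positive diagonal, $\|R_X^{(2)}\|<1$. A Neumann series gives a unique solution with nonnegative coefficients. They sum to one, because constant vectors are solutions. Substitution yields Eq. (9) and its analogue for $T_L$. The diagonals stay positive, and so does the determinant. This proves (i) and (ii) by induction.

Solving Eq. (8) for $x'$ gives

$$M=\begin{pmatrix}1&0\\R_L&1\end{pmatrix}\begin{pmatrix}T_X^{-1}&0\\0&T_L\end{pmatrix}\begin{pmatrix}1&-R_X\\0&1\end{pmatrix}.$$

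The outer factors and their inverses have norm at most $2$, and $\|T_X\|,\|T_L\|\le1$. This proves (iii). ∎

### B. Contraction along blocks

We treat $u=N_X-1$. The other case follows by reversing time, in the natural extension where a measure is involved.

*Proof of Lemma 2.* Let $M_D$ be the Jacobian over $D$ spikes. We first show that $\kappa(M_D)$ has a positive limit almost everywhere.

The tangent vectors with negative exponent form a space of dimension $N-N_X$. By Eq. (8), they satisfy $x_X=\lim_{D\to\infty}R_Xx_L$. They are thus determined by $x_L$, and one of them has $x_L=\mathbf 1$. For this vector, choose $D$ such that $x_X'\le\frac12$. Then $x_X\le\mathbf 1-\frac12T_X\mathbf 1<\mathbf 1$ entrywise. Hence $\lim\|R_X\|=\|x_X\|<1$.

Next, $\|W_Q\|\le\|T_L\|/\kappa$. The seminorm $|x|$ is comparable to the norm of $x\wedge\mathbf 1$, and $Z_Q$ is stochastic. Therefore

$$|Z_Q|\le K_Ns_2(Z_Q)\le K_Ns_2(T_X)/\kappa.$$

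Lemma 1(iii) and Eq. (3) now give, for a rational $\chi>0$,

$$\lim_{D\to\infty}D^{-1}\ln\vartheta(M_D)<-\chi \tag{17}$$

almost everywhere, for all measures in $\mathcal V$.

In case (d), the limit is negative for every ergodic measure. By Kingman's theorem its integral is $\inf_DD^{-1}\int\ln\vartheta(M_D)\,d\mu$. This is upper semicontinuous and negative on the compact set of invariant measures. So Eq. (17) again holds with a common $\chi$.

The functions

$$f_D=(\ln\vartheta(M_D)+\chi D)_+-N\ln\kappa(M_D)$$

are continuous, nonnegative and subadditive, and $f_D\le Df_{\max}$ with $f_{\max}=\max f_1$. We have shown that $D^{-1}\int f_D\,d\mu\to0$ on $\mathcal V$. Along powers of two the convergence is monotone, hence uniform by Dini's theorem.

Fix $D_0$ with $D_0^{-1}\int f_{D_0}\,d\mu\le\varepsilon\chi/16$ on $\mathcal V$. Subadditivity gives

$$f_D\le D_0^{-1}\sum_{k<D}f_{D_0}\circ\sigma^k+2D_0f_{\max}.$$

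For large $D$, the upper average of $f_D$ over consecutive blocks is thus at most $\varepsilon\Gamma/2$. Finally, as $\delta\to0$, the value of $\psi$ on a letter approaches $f_D$ uniformly. ∎

*Proof of Lemma 3.* Start with any stochastic $Q$ and iterate Eq. (10). The seminorm $|x|$ is comparable to $|x_X|+\|p\|$, each $|Z_Q|$ is at most one, and $\kappa$ is bounded below on single letters. Writing $\vartheta_i$ for the value in block $i$, we obtain

$$|x(j)|\le K\Big(|x_X(n)|\prod_{i=j}^{n-1}\vartheta_i+|x(0)|\sum_{k=j}^{n}\prod_{i<k}\vartheta_i\Big). \tag{18}$$

With $\vartheta_i\le e^{\psi(b_i)-4\Gamma}$, this gives (i) and the first claim of (ii).

To bound $\kappa$, consider the tangent solution with $x_L(0)=0$ and $x_X(n)=\mathbf 1$. Its entries lie in $[0,1]$, and Eq. (18) gives $|x(j)|\le Ke^{-3\Gamma j}$. By Eq. (7),

$$\|x(j+1)-x(j)\|\le K|x(j)|. \tag{19}$$

Hence $x_X(j_1)\ge\frac12$ at some time $j_1\le K$. Equation (8) on $[0,j_1]$ then gives $x_X(0)\ge1/K$ entrywise. The entries of $x_X(0)$ are the row sums of $T_X$ for the whole word.

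For (iii), note that changing one slope $d_i$ in one step changes $M$ by a matrix of rank one. Thus $1/\omega=\det M_{XX}$ is affine in that slope. By Lemma 1 it is positive on the whole range $(0,1]$ or $[1,\infty)$, whatever the other slopes are. Its logarithmic derivative is therefore at most the inverse distance to the ends of that range, in absolute value. The slopes of accepting neurons stay in compact subsets of the open ranges and depend smoothly on the state. Summing over all slopes gives (iii). ∎

### C. Volumes of words

For a word $w$ of length $n$, let $\mathcal C_w\subset\mathbb R^N$ be the set of initial states that produce $w$ and have $0\le z_1(0)\le1$. Its volume is a fixed multiple of $m(w)$.

On orbits that follow $w$, the map $\Psi:z(0)\mapsto(z_X(n),z_L(0))$ is injective by Lemma 1(i), applied to differences. Its Jacobian determinant is $1/\omega$. Therefore

$$m(w)=\text{const}\cdot\int_{\Psi(\mathcal C_w)}\omega. \tag{20}$$

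By Eq. (19), the diameter of $\Psi(\mathcal C_w)$ is at most $K(1+\sup\sum_j|x(j)|)$, where the supremum runs over pairs of orbits. Equation (9) also gives

$$\omega(M^{(2)}M^{(1)})\le\kappa^{-N}\omega(M^{(1)})\,\omega(M^{(2)}). \tag{21}$$

Here $\kappa$ belongs to $M^{(2)}$ if $u=N_X-1$, and to $M^{(1)}$ if $u=N_X$.

*Proof of Lemma 6.* Let $\omega_b$ be the value of $\omega$ for $F_b$ at the center of $U_b$. We apply Eq. (21) one block at a time, adding blocks on the side to which $\kappa$ belongs. With Eq. (20) and Lemma 3(iii), this gives

$$m(\xi^n)\le Kn^Ne^{K_D\delta n}\prod_{j<n}e^{\psi(\xi_j)}\omega_{\xi_j}. \tag{22}$$

The code comes from the counting behind Ruelle's inequality [23]. For small $\delta$, the set $F_b(U_b)$ lies within $\delta$ of its linearized image. By Lemma 1(iii), it meets at most $K_N/\omega_b$ cells. After the letter $b$, the code chooses one of these cells uniformly, and then uniformly one of the symbol strings that occur with this cell. We average this rule with the uniform distribution on all letters, which costs at most a factor $2$ per block.

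A cell has at most $(N2^N)^D$ strings. It has only one unless the trajectory comes within $K_D\delta$ of a tie during that block. All measures in $\mathcal V$ give ties probability zero. The measure of a closed neighborhood of the ties is upper semicontinuous on $\mathcal V$. By Dini's theorem it tends to zero uniformly as the neighborhood shrinks. The upper frequency of blocks with several strings thus tends to zero with $\delta$, uniformly over the trajectories considered.

Comparison with Eq. (22) yields

$$\limsup_n\frac1n\ln\frac{m(\xi^n)}{P(\xi^n)}\le\limsup_n\frac1n\sum_{j<n}\psi(\xi_j)+\ln(2K_N)+o(1)$$

as $\delta\to0$ at fixed $D$. We apply Lemma 2 with $\varepsilon=\varepsilon_0/4$, choose $D$ so large that $\ln(2K_N)<\varepsilon_0\Gamma/4$, and then choose $\delta$ small. ∎

*Proof of Lemma 7.* For orbits that follow a good word, or a concatenation of two good words, Lemma 3(ii) gives $\sum_j|x(j)|\le K$. The domain in Eq. (20) is then bounded, and its integrand varies by a bounded factor. Thus $m(w)\le K\omega(w)$. By Eq. (21) and the bound on $\kappa$ in Lemma 3(ii), also $m(vw)\le K\omega(v)\omega(w)$.

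It remains to bound $m(w)$ from below. Take the trajectory that makes $w$ good, shifted so that $z_1(0)=1/2$. Move its image under $\Psi$ along any segment of length at most $\eta'<\delta/4$ in the maximum norm.

By the inverse function theorem, the orbit can be continued as long as it follows $w$. By Lemma 1(i), it moves by at most $\eta'$ at every time. It therefore stays in a compact part of each ball and can be continued along the whole segment.

By Lemma 3(ii), the test functions in block $j$ change by at most

$$K\eta'\big(e^{-3\Gamma j}+e^{-3\Gamma(n-j)}\big).$$

For $\eta'$ small and independent of $w$, this is less than the gap in Eq. (14). The new orbit is then a true trajectory with word $w$. Hence $\Psi(\mathcal C_w)$ contains a cube of fixed size, and Eq. (20) gives $m(w)\ge\omega(w)/K$. ∎

### D. Roots and Lyapunov exponents

*Proof of Lemma 8.* Here time counts single spikes. We read the single-step equations of App. A as a Markov chain on pairs of a neuron and a time. The chain moves forward in time along XIF neurons and backward along LIF neurons. At an accepted spike it jumps to the sender with a probability strictly between zero and one. The blocks in Eq. (8) are its exit distributions from a time interval.

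Let $o\in X$ be a root. Along a typical two-sided orbit, every active synapse is used infinitely often in both time directions. From any starting point, the chain can therefore move against active synapses to $o$ and then stay there.

By the ergodic theorem, there are $D$, $q>0$ and a positive density of times $k$, more than $2D$ apart, with the following property. From every $(i,k)$, with probability at least $q$, the chain first reaches time $k+D$ at neuron $o$, without having reached time $k-D$.

For a long interval, $T_X$ is a product of substochastic first-passage matrices $Z$. Those leading from such a time $k$ to $k+D$ have a column with all entries at least $q$. The absolute row sums of $\wedge^2Z$ are bounded by $\sum_{a\ne b}Z_{ia}Z_{jb}$. This is at most one in general, and at most $1-q^2$ for these factors. Hence $s_1(T_X)s_2(T_X)$ decays exponentially, and $\lambda_{N_X-1}>0$ by Lemma 1(iii).

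A neuron with an active synapse onto a root is itself a root. If all roots lie in $X$, a chain that has reached $o$ therefore never moves backward again. To cross the interval backward, it must escape capture at each of the times $k$. So $\|T_L\|$ decays exponentially, and $\lambda_{N_X+1}<0$.

Reversing time gives the statements for $L$. ∎
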